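# On the admissible smoothness of Matérn models for one-dimensional P-algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The P-algorithm observes the objective function where a statistical model gives the largest probability of improving the best value by a given margin. We study the exact algorithm on an interval for the Matérn models of smoothness $\nu=3/2,5/2,7/2,\dots$. It converges to the minimum for every continuous function and every sequence of margins bounded away from zero if and only if $\nu\le5/2$. For $\nu=3/2$ and $5/2$ and a fixed margin $\epsilon$, the density of trial points is proportional to $(f-\min f+\epsilon)^{-1/\nu}$, up to factors depending only on the model. The same holds for expected improvement with a positive margin. For each half-integer $\nu\ge7/2$ we construct a continuous function on which the trial points converge to a point that is not a global minimizer. The margins in this example are unbounded, but they may grow arbitrarily slowly.

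**Keywords:** global optimization, statistical models, probability of improvement, convergence, splines.

## 1. Introduction

In global optimization a statistical model serves to choose the next observation, and the objective function is seldom drawn from it. A basic requirement on a model is therefore that the resulting algorithm find the minimum of any continuous function. The Wiener process meets this requirement, both for the P-algorithm of Kushner (1964) and for expected improvement, Locatelli (1997).

Calvin and Žilinskas (1999, 2000) carried the P-algorithm over to smooth models. They found that the model affects the constant in the error bound and the distribution of trial points, but not the order of convergence. Their smooth version, however, conditions only on the two neighboring observations. Present-day algorithms condition on all observations, most often under a Matérn model of smoothness $3/2$ or $5/2$. The conditional mean is then a spline. Closely spaced observations of a rough function can make it overshoot by any amount, and the overshoot in turn decides where the next observation is made.

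The existing theory for smooth models avoids this feedback in several ways. Vazquez and Bect (2010) and Bull (2011) treat expected improvement for functions in the reproducing kernel Hilbert space of the model. The former also treat sample paths, and they ask about all continuous functions. Yarotsky (2013) gives a negative answer for the Gaussian covariance. Gutmann (2001) covers continuous functions for a spline form of the P-algorithm, but requires target values below the minimum of the interpolant, by an amount tied to its maximum norm. Wynne, Briol and Girolami (2021) allow misspecified smoothness, but restrict the search to points of large conditional variance. Ehring, Vogel and Haasdonk (2025) prove uniform convergence of the interpolants of a continuous function on an interval, assuming that the points are quasi-uniform.

In the present paper we determine which Matérn models of smoothness $\nu=k+1/2$, $k=1,2,\dots$, need no such safeguard on an interval. For $\nu=3/2$ and $5/2$ the exact P-algorithm makes its own trial points quasi-uniform, for every continuous function and any margins bounded away from zero (Theorem 3.1). So does expected improvement with a positive margin. For a fixed margin we obtain the density of trial points, up to constant factors, and a normalized error bound (Theorem 4.1). For $\nu\ge7/2$ these conclusions hold for functions with $k-2$ continuous derivatives. For merely continuous functions and suitably varying margins the algorithm can miss the minimum (Theorem 5.1).

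The threshold has a simple source. Roughly, a new point can fall within distance $q$ of an old one only if the whole interval is already sampled at about that spacing, or if the conditional mean has a second derivative of order $q^{-2}$. Small irregularities in data with spacing at least $q$ produce derivatives of size $o(q^{-k})$. The two orders meet at $k=2$.

## 2. P-algorithm

Let $f$ be continuous on $[0,1]$, with minimum $M$, maximum $F$ and modulus of continuity $\omega$. Fix an integer $k\ge1$ and $\lambda>0$, and put $\nu=k+1/2$. The model is the centered stationary Gaussian process $\xi$ with spectral density proportional to $(\lambda^2+s^2)^{-k-1}$. Its correlation function is denoted by $r$.

The algorithm starts from any finite set containing $0$ and $1$. Let $X_n$ be the set of the first $n$ observation points, which we call nodes. Let $M_n$ be the least observed value and $\Delta_n=M_n-M$. Given a margin $\epsilon_n>0$, the next point is any

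$$x_{n+1}\in\arg\max_{0\le x\le1}P\{\xi(x)<M_n-\epsilon_n\mid \xi=f\text{ on }X_n\}.\tag{2.1}$$

If $m_n$ and $\sigma_n$ are the conditional mean and standard deviation, then $x_{n+1}$ minimizes

$$z_n(x)=\frac{m_n(x)-M_n+\epsilon_n}{\sigma_n(x)}.\tag{2.2}$$

This function tends to $+\infty$ at the nodes, so a minimizer exists and is a new point. We write $h_n$ and $q_n$ for the largest and smallest distances between neighboring nodes.

EXAMPLE 2.1 *Expected improvement with margin $\epsilon>0$ is a case of (2.1) with $\epsilon_n\ge\epsilon$.*

Indeed, put $T=M_n-\epsilon$, and let $x$ maximize the conditional expectation of $(T-\xi(x))_+$. This expectation is convex in $(m_n,\sigma_n)$. Its gradient at the point corresponding to $x$ is $(-\Phi(t),\Phi'(t))$, where $t=(T-m_n(x))/\sigma_n(x)$ and $\Phi$ is the normal distribution function. Hence $x$ minimizes $m_n-\sigma_n\Phi'(t)/\Phi(t)$. As in Jones (2001), it then minimizes (2.2), here with

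$$\epsilon_n=\epsilon+\sigma_n(x)\bigl(t+\Phi'(t)/\Phi(t)\bigr).\tag{2.3}$$

The last factor is positive, and it is less than $1$ for $t\le0$.

In the rest of this section we establish two properties of the model. The variance of $\xi$ does not affect (2.1). We normalize it so that the reproducing kernel Hilbert space is $H=H^{k+1}(\mathbb R)$ with

$$\|v\|^2=\sum_{i=0}^{k+1}\mu_i\int|v^{(i)}|^2,\qquad \mu_i=\binom{k+1}{i}\lambda^{2(k+1-i)}.$$

For a finite $X\subset[0,1]$ let $H_X$ be the subspace of functions vanishing on $X$. The conditional mean $I_Xf$ is the interpolant of least norm, and

$$\sigma_X(y)=\sup\{|v(y)|:v\in H_X,\ \|v\|\le1\}.$$

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $k$ and $\lambda$. We fix a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$.

LEMMA 2.1 *Let $X$ have at least $k+1$ points, and let $d_1\le d_2\le\cdots$ be their distances from $y\in[0,1]$. For $0\le j\le k$ put $s_j(y)=d_{j+1}\cdots d_k\,d_{k+1}^{1/2}$. Then*

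$$\sigma_X(y)\asymp s_0(y)\ge d_1^{\,\nu},\qquad \sup_{|t-y|\le d_{j+1}}|v^{(j)}(t)|\lesssim s_j(y)\|v\|\quad(v\in H_X).$$

Proof. By Rolle's theorem $v^{(j)}$ has a zero within $d_{j+1}$ of $y$. The derivative bound follows for $j=k$ from the Cauchy–Schwarz inequality, and for smaller $j$ by successive integration. The case $j=0$ bounds $\sigma_X$ from above.

For the lower bound let $a_1,\dots,a_k$ be the nearest nodes. The function $\chi((t-y)/d_{k+1})\prod_{i\le k}(t-a_i)$ lies in $H_X$, has norm $\lesssim d_{k+1}^{-1/2}$, and has modulus $d_1\cdots d_k$ at $y$. ■

The second property is known for polynomial splines, Volkov (2005), and rests on the theorem of Shadrin (2001). We use that theorem in the form given by Passenbrunner and Shadrin (2014, Lemma 2.1). Let $\Pi$ be the $L^2$ projector onto the splines of degree $k$ on any partition of an interval into consecutive subintervals $J_i$. Then the kernel of $\Pi$ satisfies

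$$|K(s,t)|\le C\gamma^{|i-l|}/|\mathrm{conv}(J_i\cup J_l)|,\qquad s\in J_i,\ t\in J_l,\tag{2.4}$$

where $C$ and $\gamma<1$ depend only on $k$.

LEMMA 2.2 *For every finite $X\subset[0,1]$ and every $g\in C^k[0,1]$,*

$$\|I_Xg\|_{C^k[0,1]}\lesssim\|g\|_{C^k[0,1]}.$$

Proof. By extension and approximation we may take $g$ smooth and supported in the interior of $J=[-1,2]$. Fix $y\in[0,1]$ and $j\le k$. Let $w\in H_X$ represent the functional $v\mapsto v^{(j)}(y)$ on $H_X$. Then $\|w\|\lesssim1$ and

$$(g-I_Xg)^{(j)}(y)=\langle g,w\rangle .$$

After one integration by parts in the leading term, it suffices to bound the total variation of $w^{(k+1)}$ on $J$.

Let $S$ be the space of splines of degree $k$ on $J$ with simple knots $X$. By Taylor's formula, $S^\perp\subset L^2(J)$ consists of the functions $v^{(k+1)}$ with $v\in H_X$ supported in $J$. Applying $\langle v,w\rangle=v^{(j)}(y)$ to these $v$ gives $w^{(k+1)}-B\in S$, where

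$$B(s)=\frac{(y-s)_+^{k-j}}{(k-j)!}-\sum_{i=0}^k\mu_i\int_s^2\frac{(t-s)^{k-i}}{(k-i)!}\,w^{(i)}(t)\,dt .$$

The variation of $B$ is $\lesssim1$.

Choose $w_0$ with $\|w_0\|_{C^{k+2}(J)}\lesssim1$ that vanishes on $[0,1]$ and agrees with $w$ to order $k$ at both ends of $J$. Then $(w-w_0)^{(k+1)}\in S^\perp$. With $B_1=B-w_0^{(k+1)}$ we obtain

$$(w-w_0)^{(k+1)}=B_1-\Pi B_1 .$$

It remains to show that $\Pi$ increases variation by at most a constant factor. Since $\Pi$ preserves constants, it is enough to consider a unit step function, with its jump in $J_l$, say. By (2.4), its projection differs on $J_i$ from a constant ($0$ or $1$) by at most $C\gamma^{|i-l|}$. The projection is continuous and is a polynomial of degree at most $k$ on each $J_i$. Its variation is therefore $\lesssim\sum_i\gamma^{|i-l|}\lesssim1$. ■

## 3. Convergence for continuous functions

The following theorem is the positive half of our result.

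THEOREM 3.1 *Let $\epsilon_n\ge\epsilon>0$ for all $n$. If $\nu=3/2$ or $5/2$, let $f$ be any continuous function. If $\nu\ge7/2$, let $f\in C^{k-2}[0,1]$. Then every run of (2.1) satisfies*

$$\limsup_{n\to\infty}\frac{h_n}{q_n}\lesssim1+\frac{F-M}{\epsilon}.\tag{3.1}$$

*Moreover $h_n=O(1/n)$, $\Delta_n=O(\omega(1/n))$, and $m_n\to f$ uniformly.*

The margins may depend on the data in any way. No relation between the margin and the conditional mean is assumed, so the minimum of $z_n$ may have either sign.

Proof. Put $j=\min(k,2)$, so that $f\in C^{k-j}$. We first show that there is a function $\eta(q)$, tending to $0$ with $q$, such that

$$\|I_Xf\|_{C^k}\le\eta(q)\,q^{-j}\tag{3.2}$$

whenever the points of $X$ are at least $q$ apart. Extend $f$, and convolve it with a smooth kernel of width $q$ that reproduces polynomials of degree $k$. The result has $C^k$ norm $o(q^{-j})$ and differs from $f$ by $o(q^{k-j})$. Correct its values at the nodes by disjoint bumps of radius $q/2$. This adds $o(q^{-j})$ to the norm, and Lemma 2.2 gives (3.2).

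Since $q_n\to0$, there are infinitely many $n$ with $q_{n+1}<q_n$. Take a large $n$ of this kind, and write

$$x=x_{n+1},\quad q=q_{n+1},\quad h=h_n,\quad \eta=\eta(q),\quad T=M_n-\epsilon_n,\quad z=z_n(x).$$

The node $a\in X_n$ nearest to $x$ is at distance $q$, and (3.2) applies to $m_n$. The reflected point $x'=2x-a$ lies in the same closed subinterval as $x$.

The function $G=m_n-T-z\sigma_n$ is nonnegative on $[0,1]$, with $G(x)=0$ and $G(a)\ge\epsilon_n$. Therefore

$$\epsilon_n\le G(a)-2G(x)+G(x').$$

The second difference of $m_n$ at these points is $\lesssim\eta$ in modulus. For that of $\sigma_n$, Lemma 2.1 gives

$$|\sigma_n(x')-2\sigma_n(x)|\le\sup_{v\in H_{X_n},\,\|v\|\le1}|v(a)-2v(x)+v(x')|\lesssim q^js_j(x).$$

For large $n$ it follows that

$$\epsilon_n\lesssim|z|\,q^js_j(x).\tag{3.3}$$

Next we determine the sign of $z$. Let $p$ be the polynomial of degree less than $j$ that interpolates $f$ at the $j$ nodes nearest to $x$. Since $q\,\omega(t)/t\le2\omega(q)$ for $t\ge q$, we have

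$$p(x)\ge f(a)-2\omega(q)\ge T.$$

By (3.2) and Lemma 2.1,

$$|m_n(x)-p(x)|\lesssim d_1\cdots d_j\,\eta q^{-j}\asymp\frac{\eta\,\sigma_n(x)}{q^js_j(x)}.$$

If $z\le0$, these two bounds give $|z|q^js_j(x)\lesssim\eta$, which contradicts (3.3) for large $n$. Hence $z>0$. As $s_j(x)\lesssim h^{\nu-j}$, (3.3) becomes

$$z\gtrsim\epsilon_n(h/q)^jh^{-\nu}.\tag{3.4}$$

Now let $y$ be the midpoint of a longest subinterval. Comparison with linear interpolation gives $m_n(y)\le F+C\eta(h/q)^j$, while $\sigma_n(y)\gtrsim h^\nu$. From $z\le z_n(y)$ and (3.4) we get

$$\epsilon_n(h/q)^j\lesssim F-M+\epsilon_n+\eta(h/q)^j .$$

For large $n$ the last term can be absorbed on the left. This bounds $h_{n+1}/q_{n+1}$ as in (3.1). At all other steps $q_n$ is unchanged and $h_n$ does not increase, so (3.1) follows.

Finally, $q_n\le1/(n-1)$ and $\Delta_n\le\omega(h_n)$, and

$$\|m_n-f\|_\infty\le\omega(h_n)+C\eta(q_n)(h_n/q_n)^j\to0.\qquad■$$

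Each step of this proof involves only the model in force at that step, and the constants are uniform for $\lambda$ in a compact subset of $(0,\infty)$. The theorem therefore remains true if the variance and $\lambda$ are re-estimated after every observation, with $\lambda$ kept in such a set.

## 4. Asymptotic distribution of trial points and normalized error

We now keep the model fixed and let the margins converge. Let $\Delta(n,x)$ be the length of a subinterval of $X_n$ containing $x$. Following Calvin and Žilinskas (2000), put

$$\Gamma_\beta(\epsilon)=\int_0^1\Bigl(1+\frac{f(x)-M}{\epsilon}\Bigr)^{-\beta}dx .$$

THEOREM 4.1 *Under the assumptions of Theorem 3.1, suppose that $\epsilon_n\to\epsilon$. Then for all sufficiently large $n$ and all $x\in[0,1]$,*

$$n\,\Delta(n,x)\asymp\Gamma_{1/\nu}(\epsilon)\Bigl(1+\frac{f(x)-M}{\epsilon}\Bigr)^{1/\nu}.\tag{4.1}$$

*Let $x^*$ be a global minimizer, let $\alpha>0$, and suppose that $\Lambda=\limsup_{x\to x^*}(f(x)-M)/|x-x^*|^\alpha$ is finite. Then*

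$$\limsup_{n\to\infty}n^\alpha\Delta_n\le\Lambda\bigl(C\,\Gamma_{1/\nu}(\epsilon)\bigr)^\alpha.\tag{4.2}$$

*Both statements also hold for expected improvement with margin $\epsilon$.*

Proof. We use a weighted form of the usual argument for greedy variance designs; compare Wenzel, Santin and Haasdonk (2021). Put

$$w=\bigl(1+(f-M)/\epsilon\bigr)^{1/\nu},\qquad t_n=\max_{[0,1]}\sigma_n^{1/\nu}/w .$$

The sequence $t_n$ is nonincreasing. By Theorem 3.1, $z_n=(1+o(1))\,\epsilon w^\nu/\sigma_n$ uniformly. Hence

$$\sigma_n(x_{n+1})\ge(1-o(1))\bigl(t_nw(x_{n+1})\bigr)^\nu.\tag{4.3}$$

Since $h_n\to0$, the weight $w$ varies by a factor $1+o(1)$ over any bounded number of consecutive subintervals. Lemma 2.1, applied at midpoints, gives $\Delta(n,x)\lesssim t_nw(x)$. The $k+1$ nodes nearest to $x_{n+1}$ are therefore within $Ct_nw(x_{n+1})$ of it. By (4.3) and Lemma 2.1, the nearest one is at distance $\gtrsim t_nw(x_{n+1})$ for all $n$ beyond some $n_0$.

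For large $n$, the more recent endpoint of each subinterval is a point $x_{l+1}$ with $n_0\le l<n$. Since $t_l\ge t_n$, we conclude that $\Delta(n,x)\asymp t_nw(x)$. Then

$$n-1=\int_0^1\frac{dx}{\Delta(n,x)}\asymp\frac{\Gamma_{1/\nu}(\epsilon)}{t_n},$$

which proves (4.1). Taking $x=x^*$ gives (4.2).

For expected improvement, Theorem 3.1 shows that $\sigma_n\to0$ and that eventually $t\le0$ in (2.3). Thus $\epsilon_n\to\epsilon$. ■

The model with $\nu=5/2$ belongs to the smooth class of Calvin and Žilinskas (2000), for which their two-point approximation has the exponent $1/2$. The exact algorithm has the exponent $2/5$. The two laws are different, because the constants in (4.1) do not depend on $f$ or $\epsilon$.

## 5. Failure of convergence for smoother models

For $\nu\ge7/2$, continuity of $f$ is not enough in Theorem 3.1.

THEOREM 5.1 *Let $k\ge3$ and $\epsilon>0$, and let $\varphi_n\ge1$ tend to infinity. Fix any initial set with at least $k+1$ points and any deterministic rule for breaking ties. Then there are a continuous function $f$ and margins satisfying $\epsilon\le\epsilon_n=O(\varphi_n)$ such that the points (2.1) converge and $\Delta_n\ge1$ for all $n$.*

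The construction repeats one cycle. A small irregularity at three close nodes draws the algorithm into building a cluster around them. The conditional mean grows like the $k$-th power of the distance from this cluster. Its curvature then forces a still closer triple at a nearby node.

### 5.1. Cardinal functions

Fix $p\in X$. Let $\ell=\ell_X$ be the interpolant of the value $1$ at $p$ and $0$ at the other nodes. Off the nodes put $\psi=|\ell|/\sigma_X$.

Let $Q_Z$ denote the inverse covariance matrix of $\xi$ on a finite set $Z$. For $Z=X\cup\{y\}$, block inversion gives

$$Q_Z(p,y)=-\frac{\ell(y)}{\sigma_X(y)^2},\qquad Q_Z(a,a')=Q_X(a,a')+\frac{\ell^a(y)\,\ell^{a'}(y)}{\sigma_X(y)^2},\tag{5.1}$$

where $\ell^a$ and $\ell^{a'}$ are the cardinal functions of $a,a'\in X$. The case $a=a'=p$ reads

$$\psi(y)^2=\sigma_{Z\setminus\{p\}}(p)^{-2}-\sigma_{X\setminus\{p\}}(p)^{-2}.\tag{5.2}$$

Let $m$ interpolate any data on $X$, and let $m^y$ interpolate in addition a value $M_*$ at $y$. Then $m^y=m-(m(y)-M_*)\,c_X(\cdot,y)/\sigma_X(y)^2$, where $c_X$ is the conditional covariance. Differentiation gives

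$$\Bigl(\frac{m-M_*}{\sigma_X}\Bigr)'(y)=\frac{(m^y)'(y)}{\sigma_X(y)}.\tag{5.3}$$

LEMMA 5.1

(a) *If $N$ nodes lie strictly between $p$ and $y$, then $(-1)^N\ell(y)\ge0$.*

(b) *$|Q_Z(a,a')|$ does not decrease when a point outside the interval between $a$ and $a'$ is added to $Z$.*

(c) *On each side of $p$, $\psi(y)$ is nonincreasing in $|y-p|$.*

Proof. The function $r$ is a multiple of a convolution power of $e^{-\lambda|t|}$, so it is a Pólya frequency function, Karlin (1968). Thus covariance matrices at ordered points have nonnegative minors, and their inverses have checkerboard signs. With (5.1) this gives (a) and then (b).

For (c), let $y>p$. By (a), $(-1)^N\ell_{X\cup\{y\}}$ passes from nonnegative to nonpositive values at $y$. So $\psi'(y)\le0$ by (5.3) with $M_*=0$. At a node $a\ne p$, both one-sided limits of $\psi$ equal $|\ell'(a)|$ divided by the conditional standard deviation of $\xi'(a)$, which is positive. The case $y<p$ is symmetric. ■

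LEMMA 5.2 *There is $c_0>0$ with the following property. Let $|X|\ge k+2$, let $p\in A\subset X$ with $|A|\le k+1$, and put $R=\mathrm{dist}(p,X\setminus A)$. If $y\notin X$ and $A\cup\{y\}$ lies within $c_0R$ of $p$, then*

$$\psi(y)\asymp\frac1{\sigma_{(X\cup\{y\})\setminus\{p\}}(p)},\qquad|\ell(y)|\asymp\prod_{a\in A\setminus\{p\}}\frac{|y-a|}{|p-a|}.$$

Proof. By Lemma 2.1, $\sigma_{X\setminus\{p\}}(p)^2\asymp(d_1\cdots d_k)(d_1\cdots d_{k+1})$, and here $d_{k+1}\ge R$. Adding $y$ does not increase the first product, and it multiplies the second by at most $c_0$. For small $c_0$ the first term in (5.2) therefore dominates. This is the first assertion.

Now apply Lemma 2.1 to both factors of $|\ell(y)|=\sigma_X(y)\psi(y)$. The distances from $y$ and from $p$ to a point of $X\setminus A$ are comparable, and $|y-p|$ occurs in both lists. If $|A|=k+1$, the two distances with exponent $1/2$ are both comparable to the diameter of $A\cup\{y\}$. Cancellation leaves the stated product. ■

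The next lemma gives a lower bound outside a cluster. We take $p$ as the origin.

LEMMA 5.3 *There is $c_1\in(0,1/2)$ with the following property. Let $L\in(0,c_1]$ be a node, with no nodes in $(L,2L]$. Suppose that the set $A'$ of the $k+1$ nodes immediately preceding $L$ contains $p=0$ and lies in $[-c_1L,c_1L]$. Then for distinct $x,y\in(L,(1+c_1)L]$,*

$$|\ell_{X\cup\{x\}}(y)|\gtrsim L^{k-2}\frac{\pi'}{\pi},\qquad\pi=\prod_{a\in A'\setminus\{0\}}|a|,\quad\pi'=|y-L|\,|y-x|.$$

Proof. Lemma 2.1 gives $\sigma_{X\cup\{x\}}(y)\asymp\pi'L^{\nu-2}$. By (5.1) and Lemma 5.1(b), it suffices to prove

$$|Q_Z(0,y)|\gtrsim\frac{L^{1-k}}{\pi\pi'}\qquad\text{for }Z=A'\cup\{L,x,y\}.$$

The quadratic form $Q_Z$ gives the least squared norm of an interpolant. After the variable is divided by $L$, the squared norm becomes $L^{-2\nu}$ times

$$\sum_i\mu_iL^{2(k+1-i)}\int|v^{(i)}|^2.\tag{5.4}$$

Describe the rescaled data by two groups of Newton divided differences: those of orders $0,\dots,k$ on $A'/L$, with $0$ taken last, and those of orders $0,1,2$ on $1,x/L,y/L$. In these coordinates the unit vector at $0$ has the single nonzero entry $\pm L^k/\pi$. The unit vector at $y$ has the single nonzero entry $\pm L^2/\pi'$. Hence

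$$|Q_Z(0,y)|=\frac{|\beta|\,L^{1-k}}{\pi\pi'},$$

where $\beta$ is the corresponding entry of the form obtained by minimizing (5.4).

Suppose that $\beta\to0$ along a sequence of configurations with $c_1\to0$. The coordinate functionals converge in the dual of $H^{k+1}(-1,2)$ to $v^{(i)}(0)/i!$ for $i\le k$, and to $v^{(i)}(1)/i!$ for $i\le2$. The forms converge to the minimum of $\int_0^1|v^{(k+1)}|^2$ under these Hermite data. For the upper limit, extend the limiting minimizer by its Taylor polynomials of degree $k$ and cut it off at a large distance $t$, at a cost $O(1/t)$; then correct the data by $o(1)$. The lower limit follows from weak compactness in $H^{k+1}(-1,2)$.

So the entry $\beta$ of the limiting form is zero. Let $v$ be the limiting minimizer for the data

$$v(0)=\dots=v^{(k-1)}(0)=0,\quad v^{(k)}(0)=k!,\quad v(1)=v'(1)=v''(1)=0.$$

Because $\beta=0$, it remains a minimizer when $v''(1)$ is left free. By the natural boundary conditions, $v^{(k+1)}$ is a polynomial of degree at most $k$ with a zero of order $k-1$ at $1$. By Rolle's theorem it also has two zeros in $(0,1)$. It therefore vanishes identically. Then $v(t)=t^k$, which contradicts $v(1)=0$. ■

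### 5.2. Proof of Theorem 5.1

We assign values as the algorithm asks for them. The argument works whichever minimizer of (2.2) is selected. Multiplying all values and margins by a positive constant does not change the minimizers, so any positive lower bound on the margins will do.

Take $\theta_0$ large and put

$$\theta_{i+1}=\min\bigl(2\theta_i,\ \theta_0\inf_{n>i}\varphi_n^{1/8}\bigr).$$

This sequence is nondecreasing and tends to infinity. Below, $o(\cdot)$ refers to $\theta_0\to\infty$, uniformly in $i$. Constants in $O(\cdot)$, and in the phrase "of order", may depend on the initial set. After the start they enter only comparisons between different powers of $\theta_i$. They do not affect the constants in $\asymp$, so constants do not accumulate from stage to stage.

We omit the index $n$ and write $E$ for the current margin. We often use the following consequence of Rolle's theorem: if $g$ has $k$ zeros in an interval of length $t$, then on that interval

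$$|g^{(j)}|\le t^{k-j}\|g^{(k)}\|_\infty,\qquad0\le j\le k.\tag{5.5}$$

**The start.** Let $a$ be an interior initial node and put $V=\theta_0^{4k}$. Give the initial nodes the values of $-Vr(\cdot-a)$, so that $m=-Vr(\cdot-a)$. The best value is $M_*=-V$. Every later node will receive the value $M_*$, except for points $p_0,p_1,\dots$, where $f(p_i)=M_*+1/\theta_i$.

Take $E=1$. We have $1-r(t)\asymp t^2$ for $|t|\le1$. Also $\sigma(a+t)=O(|t|)$, and this order is exact for small $t$. The next point is therefore at a distance $q$ of order $V^{-1/2}$ from $a$. Giving it the value $M_*$ changes $m$ by a function of norm $O(V^{1/2})$.

The new mean is strictly convex in a fixed neighborhood of $a$, and it exceeds $M_*$ outside that neighborhood. So $m<M_*$ only between the two close nodes. There $m-M_*$ is, up to a factor $1+o(1)$, a parabola whose depth $D$ is of order $1$. With $E=0.9D$ the next point must satisfy $m-M_*<-0.9D$. Since $0.9>8/9$, it lies in the middle third of this short interval. Call it $p_0$.

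**The stages.** At the beginning of stage $i$ write $p=p_i$ and $\theta=\theta_i$. The following will hold, as it does for $i=0$:

- The two neighbors of $p$ are at distances between $q/3$ and $2q/3$ from it.
- The nearest of the remaining nodes is at a distance $R$ of order $\theta^{2k}q$.
- At least $k$ of the remaining nodes are within $O(R)$ of $p$.

Put $\rho=q\theta^{1/2}$. The stage adds the following nodes.

1. One node at a distance $L\asymp\theta^4\rho$ from $p$. Note that $L=O(\theta^{-3/2}R)$, because $k\ge3$.
2. Nodes at distances $\asymp\rho$ from $p$. Together with $p$ and its two neighbors they form a cluster $A$ of $k+1$ or $k+2$ points, with an even number on each side of $p$.
3. Two nodes just beyond the node in item 1. With it they form the next triple, whose width is $\asymp\theta^{-2k}L$ and whose middle point is $p_{i+1}$.

Consequently $R_{i+1}=(1+o(1))L_i$ and $\rho_{i+1}\lesssim\theta_i^{-3/2}\rho_i$. All nodes of later stages lie within $o(L_i)$ of $p_{i+1}$.

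**The effect of a completed cluster.** Let $u=u_i$ be $1/\theta$ times the cardinal function of $p$ for the current nodes. Suppose that $A$ is complete. Let $a_1,\dots,a_k$ be the other nodes nearest to $p$, in order of distance. Apply Lemma 2.2 to

$$\chi\Bigl(\frac{t-p}{|a_k-p|}\Bigr)\prod_{j<k}\frac{t-a_j}{p-a_j}.$$

This gives, now and at all later times,

$$\|u\|_{C^k}\lesssim\frac1{\theta q^2\rho^{k-2}}=\rho^{-k}.\tag{5.6}$$

Let $t\ge L/4$, and suppose that the points $p\pm t$ lie in $[0,1]$ at distances $\gtrsim t$ from all nodes. By (5.5), Lemma 2.1 and Lemma 5.1(c),

$$|u(y)|\lesssim\rho^{-k}t^{-1/2}\sigma(y)\qquad(|y-p|\ge t).\tag{5.7}$$

We may always take $t=L/4$, and during stage $i$ we may take $t=R/2$.

By Lemma 5.1(a), $u\ge0$ between $A$ and the next node on either side. On the convex hull of $A$, (5.5) gives $|u|\le C_1$ and $|u'|\lesssim1/\rho$, where we take $C_1\ge1$. If $u(y)<-e<0$ at a point of this hull, then $y$ is at distance $\gtrsim e\rho$ from the nodes, and so $\sigma(y)\gtrsim(e\rho)^\nu$.

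**The effect of earlier stages.** Fix a smooth, compactly supported $g_0\ge-1$ that equals $-r(\cdot-a)$ at the initial nodes. Require also that $g_0=-1$ within two thirds of the distance from $a$ to the other initial nodes. During stage $i$,

$$m-M_*=u+b,\qquad b=V(I_Xg_0+1)+\sum_{j<i}u_j .$$

The first term of $b$ is controlled by Lemma 2.2 and by the inequality $|I_Xg_0-g_0|\le\|g_0\|\sigma$. The other terms are controlled by the preceding paragraph.

The neighborhoods $|y-p_j|<L_j/4$, $j<i$, are disjoint from each other and from $|y-p|\le R/2$. The bounds (5.6) and (5.7) grow geometrically with the stage. Also $L_{i-1}\asymp R$ and $\rho_{i-1}\asymp\theta^{-4}R$. Summing, we find that $\|b\|_{C^k}=O(\theta^{4k}R^{-k})=o(\rho^{-k})$, and that

$$
\begin{aligned}
|b|&\le O(\theta^{4k}R^{-\nu})\,\sigma&&\text{for }|y-p|\le R/2,\\
b&\ge-C_1-O(\theta^{4k}R^{-\nu})\,\sigma&&\text{on }[0,1],\\
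b&\ge-e-O(\theta^{4k+2}R^{-\nu})\,\sigma&&\text{on }[0,1],\text{ for each fixed }e>0.
\end{aligned}\tag{5.8}
$$

We now carry out the stage, with $p$ as the origin. The criterion is $z=(u+b+E)/\sigma$.

Steps 1 and 2 use the following observation. Suppose that $u(y_0)\le-2E$, and put $W=|u(y_0)|/\sigma(y_0)$. Suppose also that $|b(y_0)|=o(W)\sigma(y_0)$, and that $b\ge-E/2-o(W)\sigma$ everywhere. Then $z(y_0)\le-(1/2-o(1))W$, so the selected point $x$ satisfies

$$u(x)<-E/2,\qquad|u(x)|/\sigma(x)\ge W/3.\tag{5.9}$$

**Step 1: the node at distance $L$.** Apply Lemma 5.2 to the triple. For $|y|\le q$ it gives $|u(y)|\lesssim1/\theta$. For $q\le|y|\le c_0R$ it gives $-u(y)\asymp(y/\rho)^2$, and $|u|/\sigma$ is proportional to $1/|y|$ up to constants.

Take $E=\theta^8$ and $y_0=C\theta^4\rho$, with $C$ large enough that $u(y_0)\le-2E$. Then $W$ is of order

$$\frac1{\theta q^2y_0R^{\nu-3}},\quad\text{that is, of order}\quad\theta^{6k-11/2}R^{-\nu}.$$

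Since $6k-11/2>4k$, the first two lines of (5.8) allow us to use (5.9). Its first inequality gives $|x|\gtrsim\theta^4\rho$. Its second, with Lemma 5.1(c), gives $|x|\lesssim\theta^4\rho$. After a reflection we may write $x=L>0$.

**Step 2: the cluster.** Let $A$ consist of the triple and the nodes added so far in this step. Suppose that $|A|\le k+1$ and that the added nodes are at distances $\asymp\rho$ from $0$. Lemma 5.2 now applies for $|y|\le c_0L$, and it yields the following.

- $|u|\lesssim1$ on the hull of $A$, and $|u(y)|\lesssim(|y|+q)^2/\rho^2$ for $|y|\le\rho$.
- $|u(y)|\asymp(|y|/\rho)^{|A|-1}$ for $|y|\ge C\rho$.
- For $|y|\gtrsim\rho$, the ratio $|u|/\sigma$ is proportional, up to constants, to $|y|^{-1}$ if $|A|\le k$, and to $|y|^{-1/2}$ if $|A|=k+1$.

At $|y|\asymp\rho$ this ratio is at least of order $\rho^{-3}R^{3-\nu}$, that is, of order $\theta^{6k-3/2}R^{-\nu}$. Since $6k-3/2>4k+2$, the first and third lines of (5.8) allow us to use (5.9) whenever $E\asymp1$, $|y_0|\asymp\rho$ and $u(y_0)\le-2E$. It then gives $|x|\asymp\rho$. We use two kinds of move.

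(i) Suppose that some side of $0$ contains an odd number of points of $A$. Take a constant $E\ge1$ exceeding twice the bound for $|u|$ on the hull. Take $y_0$ on that side, at a sufficiently large multiple of $\rho$. By (5.9) and Lemma 5.1(a), $x$ lies outside the hull on an odd side, which now becomes even.

(ii) Suppose that both sides are even and $|A|\le k$. Take $y_0=c\rho$, where $c\rho$ is less than half the distance from $0$ to any added node. Then $-u(y_0)\asymp1$, and we take $E=|u(y_0)|/2$. Exactly one side becomes odd.

Two moves of type (i) give five points, with both sides even. We then alternate (ii) and (i) until both sides are even and $|A|\ge k+1$. Before each move $|A|\le k+1$, as required. This completes the cluster.

**Step 3: a node close to $L$.** Put

$$W=\rho^{-k}L^{-1/2},\qquad\kappa_0=\rho^{-k}L^{k-2},\qquad y_1=(1+c_1)L.$$

Now $W$ is of order $\theta^{\nu(2k-1/2)-2}R^{-\nu}$, and this exponent exceeds $4k+2$. All the coefficients of $\sigma$ in (5.8) are therefore $o(W)$.

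For $x,y\in(L,y_1]$ write

$$m^x(y)-M_*=(y-L)(y-x)\,\kappa(x,y).$$

We claim that $\kappa\asymp\kappa_0$. The contribution of $u$ to this divided difference is nonnegative by Lemma 5.1(a), and it is $\lesssim\kappa_0$ by (5.5) and (5.6). It is $\gtrsim\kappa_0$ by Lemma 5.3. Indeed, the $k+1$ rightmost points of $A$ include the triple, so that $\pi\asymp q^2\rho^{k-2}$. The contribution of $b$ is $o(\kappa_0)$ by (5.5), since the $C^k$ bounds are unaffected by the extra node $x$. This proves the claim.

By Lemma 2.1, $\sigma(L+t)\asymp tL^{\nu-1}$ for $0<t\le c_1L$. By (5.3), the derivative of $(m-M_*)/\sigma$ on $(L,y_1]$ is positive and $\asymp W/L$. Let $z_*$ be the limit of this quotient at $L$ from the right. Then

$$z(L+t)-z_*\asymp\frac{E}{tL^{\nu-1}}+\frac{Wt}{L},\qquad z_*\le-\frac{|u(y_1)|}{\sigma(y_1)}-cW .$$

Take a constant $E\ge2C_1$, to be fixed in Step 4. The minimum of $z$ on $(L,y_1]$ equals $z_*+o(W)$. It is attained only where

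$$t\asymp(E/\kappa_0)^{1/2}\asymp E^{1/2}\theta^{-2k}L,\tag{5.10}$$

with constants independent of $E$.

No point outside $(L,y_1]$ does as well:

- For $y\ge y_1$, Lemma 5.1(c) and (5.8) give $z\ge-|u(y_1)|/\sigma(y_1)-o(W)$.
- For $-R/2\le y<L$ we have $u\ge-C_1$, so $z\ge-o(W)$.
- For $y\le-R/2$, (5.7) gives $z\ge-o(W)$.

The new node is therefore $L+q'$, with $q'$ as in (5.10).

**Step 4: the next triple.** By (5.5), $|m'''|\lesssim\kappa_0/L$ on $[0,2L]$. On $[L,L+q']$ the function $m-M_*$ is therefore, up to a factor $1+o(1)$, a parabola of depth $D\asymp\kappa_0q'^2\asymp E$. Fix the constant $E$ of Step 3 so large that $0.9D\ge2C_1$, and now use the margin $0.9D$.

At the midpoint, $\sigma\asymp q'^2L^{\nu-2}$, so $z\le-cW$ there. Outside $[L,L+q']$ we have $u\ge-C_1$ for $|y|\le R/2$, by Lemma 5.1(a). For $|y|\ge R/2$ we have $|u|=o(W)\sigma$, by (5.7). Hence $z\ge-o(W)$ outside $[L,L+q']$.

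The selected point thus lies in $[L,L+q']$ and satisfies $m-M_*<-0.9D$. As at the start, it lies in the middle third. Call it $p_{i+1}$. Apart from its two neighbors, the nearest nodes are the points of $A$, all at distance $(1+o(1))L$. By (5.10), the conditions for stage $i+1$ hold.

**The function.** The nodes converge to a point $x_\infty$ different from every $p_i$, and their values tend to $M_*$. With $f(x_\infty)=M_*$, the assigned values define a continuous function on a closed countable set. Extend it continuously to $[0,1]$ so that it takes the value $M_*-1$ somewhere. If the values and margins have to be rescaled, do this before extending. Then $\Delta_n\ge1$ for all $n$.

The margins are bounded away from zero. They are also bounded above, except in Step 1 of each stage, where they equal $\theta_i^8\le\theta_0^8\varphi_n$. ■

## 6. Conclusions

For the exact P-algorithm on an interval, the choice of model can decide whether the minimum is found at all. Among the Matérn models with $\nu=3/2,5/2,7/2,\dots$, exactly the first two guarantee convergence for all continuous functions and all margins bounded away from zero. With these two models and a fixed margin, the error bound has the same order as for the Wiener model, and the trial points follow the exponent $1/\nu$. Expected improvement with a positive margin behaves in the same way.

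The counterexample for $\nu\ge7/2$ uses margins that grow along a subsequence, however slowly. We have not decided whether a constant margin can fail for these models. By Theorem 3.1, it cannot fail on $C^{k-2}[0,1]$. Smoothness parameters other than half-integers, and functions of several variables, are not covered by our results.
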